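# Low Rank Approximation of a Planar Sparse Matrix by Products of Sparse Factors: The Trade-off Between Fill, Rank, and Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nonzeros are needed to write a low rank approximation of a sparse matrix as a product of $d$ matrices. The input has a planar graph of bounded degree. The approximation has rank at most $K+p$, where $0\le p\le K$, and error at most $q\,\sigma_{K+1}$. Let $\rho=\min(\sqrt K,K/p)$. Nested dissection gives $O(dK\rho^{2/d})$ nonzeros, with $q$ polynomial in the dimensions. Our main result is that this is optimal in the worst case, up to a factor $O(\log^{1+2/d}2\rho)$, for all $d$ and $p$ and for any prescribed $q$. No structure is assumed of the factors, so the bound applies to every pivoting, dropping, or sketching strategy that returns explicit factors. The hard matrices have integer entries, whose size we do not bound. For $d=2$, a second construction removes the logarithmic gap and has entries polynomial in $K$ and $q$.

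**Key words.** Low rank approximation, fill, lower bounds, nested dissection, sparse matrix factorization

**AMS subject classifications.** 65F50, 65F55, 68Q17

## 1. Introduction

This paper concerns the memory needed to store a low rank approximation of a sparse matrix in factored form. Grigori, Cayrols, and Demmel [7] compute such an approximation by LU_CRTP, a truncated LU factorization with column and row tournament pivoting. For a target rank $K$, it selects a $K\times K$ block $\bar A_{11}$ and returns, up to permutations,

$$\tilde A_K=\begin{pmatrix}I\\ \bar A_{21}\bar A_{11}^{-1}\end{pmatrix}\begin{pmatrix}\bar A_{11}&\bar A_{12}\end{pmatrix}.\tag{1.1}$$

They prove that $\|A-\tilde A_K\|_2\le q(m,n,K)\,\sigma_{K+1}(A)$ for $A\in\mathbb R^{m\times n}$, with a factor $q(m,n,K)$ independent of the entries. Their reason for preferring LU to QR is sparsity. They bound the fill created inside a tournament, in particular for graphs with small separators, and they measure the fill of the returned factors experimentally.

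There are several ways in which one might try to make these factors sparser. One can choose other pivots, drop entries, give up triangular factors, or accept a larger $q$. One can overestimate the rank, as the adaptive algorithm of [7] does. One can also use more than two factors, at the price of one more sparse matrix-vector product for each factor when the approximation is applied. We determine, up to logarithmic factors, what all these changes together can achieve for planar matrices of bounded degree.

We call $B$ a *$(K,p,q)$-approximation* of $A$ if

$$\operatorname{rank}B\le K+p,\qquad \|A-B\|_2\le q\,\sigma_{K+1}(A).\tag{1.2}$$

We measure its size by

$$nnz_d(B)=\min\{nnz(F_1)+\dots+nnz(F_d)\;:\;B=F_1\cdots F_d\},$$

where the factors are real and the inner dimensions are arbitrary. Throughout, $K\ge1$ and $0\le p\le K$ are integers, and

$$\rho=\min(\sqrt K,\;K/p),\qquad\text{with }\rho=\sqrt K\text{ if }p=0.$$

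We first recall earlier work. The classical bounds on fill concern a prescribed factorization, such as Cholesky [3, 9] or QR [4]. Tufo and Fischer [19] use nested dissection to write the inverse of a positive definite two-dimensional grid matrix as two factors with $O(n^{3/2})$ nonzeros. Products of more factors appear in partitioned inverses [1] and in the recent work of Solomonik [17].

For unrestricted factors, the closest result is due to Shoup and Smolensky [16]. They prove $nnz_d=\Omega(n^{1+1/d})$, for fixed $d$, for certain dense matrices such as generic Vandermonde matrices. Kumar and Volk [10] and Tomar [18] obtain smaller exponents for more explicit matrices. Allowing a low rank correction when $d=1$ gives the matrix rigidity problem. There, Lokam [13] applies the method of [16] to generic Vandermonde matrices with corrections of rank up to a small multiple of $\sqrt n$. Goldreich and Tal [5] prove a bound $\Omega(n^3/(p^2\log n))$ for random binary Toeplitz matrices and larger ranks $p$. These results do not concern approximations of a sparse matrix, which itself has linear size for every fixed $d$.

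In section 3 we show that an $n\times n$ matrix with a planar graph of bounded degree has a $(K,p,2(K+1)n)$-approximation $B$ with

$$nnz_d(B)=O\big(dK\rho^{2/d}\big).\tag{1.3}$$

For $p=0$, the size bound also holds for the matrix (1.1) itself. This part adapts the ideas of [1, 3, 19] and assumes exact arithmetic.

Section 4 contains the main result, Theorem 4.7. For all $K$, $p$, and $q\ge1$, there is an integer matrix of order $2K$, with a planar graph of degree at most five, all of whose $(K,p,q)$-approximations satisfy

$$nnz_d(B)=\Omega\left(\frac{dK\rho^{2/d}}{\log^{1+2/d}(2\rho)}\right)\qquad\text{for every }d\ge1.\tag{1.4}$$

The implied constant is absolute. In particular, it does not depend on $q$.

Hence, for this class of matrices and any $q$ for which (1.3) applies, the worst case size for fixed $d$ and $p=\lfloor K^\alpha\rfloor$, $0\le\alpha\le1$, is

$$K^{\,1+\min(1,\;2-2\alpha)/d+o(1)}.$$

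Overestimating the rank by less than $\sqrt K$ does not change the exponent. For fixed $\alpha<1$, a size of $K\log^{O(1)}K$ requires $\Omega(\log K/\log\log K)$ factors, and that many suffice.

The proof follows Shoup and Smolensky in comparing the dimensions of two spaces of polynomials. Two obstacles have to be overcome. First, the inverse of a planar matrix has large blocks of small rank at every scale, so its entries satisfy many relations. We show that, for a suitable planar family, these relations remove only a small fraction of the relevant space. Second, the additional rank $p$ gives the approximation far more free parameters than the input has. We deal with this by using products of a few large minors, which have low degree in any low rank correction.

The proof of (1.4) gives no bound on the entries of the hard matrix. In section 5 we treat $d=2$ separately, and prove the sharp bound $\Omega(K\rho)$ with integer entries of magnitude $O(q^2K^{11})$.

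All the lower bounds concern explicit factors. They do not apply when $\bar A_{11}^{-1}$ is kept implicit and applied by triangular solves, as in the CUR form also discussed in [7].

## 2. Background

This section fixes notation and states the known results that we use.

### 2.1. Notation

The submatrix with rows $I$ and columns $J$ is $A(I,J)$, and a colon stands for all indices. We set $\sigma_j(A)=0$ for $j>\min(m,n)$. Logarithms are in base 2. The graph of a square matrix has an edge $\{i,j\}$, $i\ne j$, whenever $A(i,j)$ or $A(j,i)$ is nonzero.

Passing to a submatrix does not increase $nnz_d$. Placing two factorizations side by side shows that $nnz_d$ is subadditive. Every factor of $B$ has rank at least that of $B$, so

$$nnz_d(B)\ge d\cdot\operatorname{rank}B.\tag{2.1}$$

### 2.2. Skeleton approximations

A *skeleton* of order $r$ of $A$ is a matrix $A(:,J)A(I,J)^{-1}A(I,:)$, where $A(I,J)$ is $r\times r$ and nonsingular. The skeleton of order zero is the zero matrix. The matrix (1.1) is a skeleton.

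**Theorem 2.1** (Goreinov and Tyrtyshnikov [6]). *For every $A\in\mathbb R^{m\times n}$ and $r\ge0$, there is a skeleton $B$ of order at most $r$ such that all entries of $A-B$ have magnitude at most $(r+1)\sigma_{r+1}(A)$.*

One takes an $r\times r$ block of maximum volume, or an exact skeleton if $\operatorname{rank}A<r$. It follows that $\|A-B\|_2\le(r+1)\sqrt{mn}\,\sigma_{r+1}(A)$.

### 2.3. Small separators

In the column intersection graph $G_\cap(A)$, two columns are adjacent if some row is nonzero in both. We call $A$ *$(\Delta,\beta)$-separable* if the following two conditions hold.

- Every row and every column has at most $\Delta$ nonzeros.
- Every set $J$ of columns has a partition $S,J_1,J_2$ with $|S|\le\beta\sqrt{|J|}$, with $|J_1|,|J_2|\le\frac23|J|$, and with no edge of $G_\cap(A)$ between $J_1$ and $J_2$.

This is the $\sqrt n$-separable class of [7, section 4.2] with a degree bound added. The property is kept when we take submatrices or set entries to zero.

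A matrix with a planar graph of bounded degree is separable, with $\Delta$ and $\beta$ depending only on the degree. To see this, apply the weighted planar separator theorem [12] to the subgraph induced by $J$ and its neighbors, with all the weight on $J$. Let $S$ consist of the vertices of $J$ that lie in the separator or are adjacent to it. This set separates $J$ in $G_\cap(A)$, because adjacent columns are at distance at most two in the subgraph.

Repeating the partition recursively gives a dissection tree. A node $v$ has a set $J_v$ of $n_v$ columns and a separator $S_v$. We use two standard estimates, whose constants depend on $\beta$.

**(a)** For $x\ge1$, the separators of the nodes $u$ in the subtree of $v$ with $n_u\ge x$ contain $O(n_v/\sqrt x)$ columns.

**(b)** The separators on a path descending from $v$ contain $O(\sqrt{n_v})$ columns.

Both are geometric sums. For (a), the nodes with $(3/2)^jx\le n_u<(3/2)^{j+1}x$ have disjoint sets $J_u$, so there are at most $(2/3)^jn_v/x$ of them.

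### 2.4. Two results on polynomials

**Theorem 2.2** (second fundamental theorem of invariant theory, see [2]). *A real polynomial in the entries of a matrix that vanishes on all real matrices of rank at most $w$ lies in the ideal generated by the minors of order $w+1$.*

**Theorem 2.3** (Warren [20]). *Let $M\ge s\ge1$ and $D\ge1$. Any $M$ real polynomials of degree at most $D$ in $s$ variables take at most $(4eDM/s)^s$ sign vectors in $\{-1,1\}^M$.*

## 3. Low rank approximation in product form

In this section the implied constants depend only on $\Delta$ and $\beta$.

### 3.1. Factoring a skeleton

We split the levels of the dissection tree into $\lfloor d/2\rfloor$ bands and spend two factors on each band.

**Theorem 3.1.** *Let $A$ be $(\Delta,\beta)$-separable, and let $B$ be a skeleton of order $r$ with pivot block $W=A(I,J)$. Suppose that every connected component of $G_\cap(W)$ has at most $\tau$ vertices, where $\tau\ge1$. Then $nnz_d(B)=O(dr\tau^{1/d})$ for every $d\ge1$.*

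*Proof.* Let $M=W^TW$, so that $B=A(:,J)\,M^{-1}\,(W^TA(I,:))$. The left factor has at most $\Delta$ nonzeros per column, and the right factor has at most $\Delta^2$ per row. Absorbing them into a factorization of $M^{-1}$ gives $nnz_d(B)\le\Delta^3nnz_d(M^{-1})$.

Dissect each component of $G_\cap(W)$ and order the separators by increasing $n_v$. Put $\theta=\tau^{1/d}$ and $a=\lfloor d/2\rfloor$. Assign $S_v$ to the band $V_i$ with the least $i\in\{1,\dots,a\}$ such that $n_v\le\theta^{2i}$. If there is no such $i$, assign it to $V_{a+1}$.

Let $M=LL^T$ be the Cholesky factorization in this order. Let $L_i$ be the identity matrix with the columns in $V_i$ replaced by those of $L$. Then $L=L_1\cdots L_{a+1}$, and

$$M^{-1}=L_1^{-T}\cdots L_a^{-T}\,D^{-1}\,L_a^{-1}\cdots L_1^{-1},\qquad D=L_{a+1}L_{a+1}^T.\tag{3.1}$$

Fix $i\le a$ and a column $y\in S_u\subseteq V_i$. Let $v$ be the highest ancestor of $u$, possibly $u$ itself, with $n_v\le\theta^{2i}$. Let $\partial J_v$ be the set of neighbors of $J_v$ outside $J_v$. These neighbors belong to later bands. Let $\Gamma(y)$ be the union of $\partial J_v$ and the separators on the path from $u$ to $v$.

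An entry $L(x,y)$ can be nonzero only if $x$ and $y$ are joined by a path whose interior vertices precede $y$ [15]. Hence column $y$ of $L_i$ is supported in $\Gamma(y)$. The same is true of every column of $L_i$ indexed by $\Gamma(y)$. The corresponding coordinate subspace is therefore invariant under $L_i$, and column $y$ of $L_i^{-1}$ is also supported in $\Gamma(y)$. By (b),

$$nnz(L_i^{-1})\le r+\sum_v|V_i\cap J_v|\,\big(O(\theta^i)+|\partial J_v|\big),$$

where the sum is over the maximal nodes with $n_v\le\theta^{2i}$.

By (a), $|V_i\cap J_v|=O(n_v\theta^{1-i})=O(\theta^{i+1})$. Also by (a), the later bands contain $O(r\theta^{-i})$ vertices. Each of them has at most $\Delta^2$ neighbors, so $\sum_v|\partial J_v|=O(r\theta^{-i})$. Since $\sum_vn_v\le r$, we obtain $nnz(L_i^{-1})=O(r\theta)$.

If $d$ is even, then $V_{a+1}$ is empty, $D=I$, and (3.1) has $d$ factors. If $d$ is odd, then $D$ consists of an identity block and one block of order $O(n_v\theta^{-a})$ for each root $v$. Thus $nnz(D^{-1})=O(r+r\tau\theta^{-2a})=O(r\theta)$, and again (3.1) has $d$ factors. □

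With $r=\tau=K$, this gives $nnz_d(\tilde A_K)=O(dK^{1+1/d})$ for the approximation (1.1) of a separable matrix.

### 3.2. Using a larger rank

The additional rank is spent on storing the largest separators exactly.

**Theorem 3.2.** *Every $(\Delta,\beta)$-separable $A\in\mathbb R^{m\times n}$ has a $(K,p,2(K+1)\sqrt{mn})$-approximation $B$ with $nnz_d(B)=O(dK\rho^{2/d})$ for every $d\ge1$.*

*Proof.* Let $\varepsilon=(K+1)\sqrt{mn}\,\sigma_{K+1}(A)$. Theorem 2.1 gives a skeleton $B_0$ of order at most $K$ with error at most $\varepsilon$. If $p\le\sqrt K$, take $B=B_0$ and apply Theorem 3.1 with $\tau=K=\rho^2$.

Otherwise $\rho=K/p$. Let $\Pi$ be the coordinate projector onto the nonzero columns of $B_0$, of which there are at most $\Delta K$. Then

$$\|A-A\Pi\|_2=\|(A-B_0)(I-\Pi)\|_2\le\varepsilon.$$

Dissect these columns. By (a), there is $\tau=O(\rho^2)$ such that the separators of the nodes with $n_v\ge\tau$ contain at most $p$ columns. Write $A\Pi=A_1+A_2$, where $A_1$ holds those columns and $A_2$ holds the others. The components of $G_\cap(A_2)$ have at most $\tau$ vertices, and $\sigma_{K+1}(A_2)\le\sigma_{K+1}(A)$.

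Let $B_2$ be the skeleton of $A_2$ given by Theorem 2.1 with $r=K$, and put $B=A_1+B_2$. Its rank is at most $K+p$ and its error is at most $2\varepsilon$. Finally, $nnz_d(A_1)\le(\Delta+d)p$, and Theorem 3.1 gives $nnz_d(B_2)=O(dK\rho^{2/d})$. □

## 4. A lower bound for any number of factors

We first reduce the problem to one about the inverse of a planar matrix. We then construct inverses that cannot be approached by a sparse product plus a matrix of low rank.

### 4.1. From approximations to inverses

A *network* is a directed acyclic graph with real edge weights. Its matrix $W$ has unit diagonal, has $W(y,x)=-g$ for an edge $x\to y$ of weight $g$, and is zero elsewhere. The entry $W^{-1}(y,x)$ is the sum, over all paths from $x$ to $y$, of the products of the weights. For designated inputs and outputs, the *transfer matrix* is $W^{-1}(\text{outputs},\text{inputs})$.

For a network with $K$ vertices, define

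$$A_\mu=\begin{pmatrix}\mu^2W&\mu I\\ \mu I&0\end{pmatrix}.\tag{4.1}$$

The graph of $A_\mu$ is that of $W$ with one pendant vertex attached to each vertex. If the network is planar of degree at most four, this graph is planar of degree at most five.

**Lemma 4.1.** *Let $\kappa=\|W^{-1}\|_2$, $q\ge1$, and $\mu\ge2q\kappa$. Let $B$ be a $(K,p,q)$-approximation of $A_\mu$, partitioned as in (4.1). Then $\operatorname{rank}B\ge K$, and there is a matrix $Z$ of rank at most $p$ with*

$$\|W^{-1}-B_{22}-Z\|_2\le7q\kappa^2/\mu.$$

*Proof.* Replacing the zero block of $A_\mu$ by $W^{-1}$ gives a matrix of rank $K$. Hence $\sigma_{K+1}(A_\mu)\le\kappa$ and $\|A_\mu-B\|_2\le q\kappa$. With $\eta=q\kappa/\mu\le1/2$, we can write

$$B_{11}=\mu^2W(I+E_1),\qquad B_{21}=\mu(I+E_2),\qquad B_{12}=\mu(I+E_3),\qquad\|E_i\|_2\le\eta.$$

For $E_1$ we used $\kappa\le\mu$. Thus $B_{11}$ is nonsingular, and

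$$\|B_{21}B_{11}^{-1}B_{12}-W^{-1}\|_2\le\kappa\left(\frac{(1+\eta)^2}{1-\eta}-1\right)\le7\kappa\eta.$$

The matrix $Z=B_{21}B_{11}^{-1}B_{12}-B_{22}$ has rank equal to $\operatorname{rank}B-K\le p$. □

### 4.2. Planar networks

Every $G\in\mathbb R^{a\times a'}$ is the transfer matrix of a planar network, which we call a *mesh*. It uses the standard device of crossing two wires with three additions. For $1\le i\le a$ and $1\le j\le a'$, the edges and their weights are given by

$$z_{ij}=x_{i-1,j}+y_{i,j-1},\qquad x_{ij}=z_{ij}-y_{i,j-1},\qquad y_{ij}=z_{ij}+(G(i,j)-1)\,x_{i-1,j}.\tag{4.2}$$

The inputs are the vertices $x_{0j}$ and the outputs are the vertices $y_{ia'}$. Equations (4.2) give $x_{ij}=x_{i-1,j}$ and $y_{ij}=y_{i,j-1}+G(i,j)x_{i-1,j}$, so the transfer matrix is $G$.

Place $z_{ij}$ at $(i,j)$, $x_{ij}$ at $(i+\frac12,j)$, and $y_{ij}$ at $(i,j+\frac12)$. The straight edges do not cross, and each increases the sum of the coordinates. The mesh is therefore planar and acyclic. It has $3aa'+a+a'$ vertices, each of degree at most four. The inputs lie on its left side and the outputs on its top side, and they have degree two.

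We now combine meshes in a tree, as in Leighton's tree of meshes [11]. Let $t=2^h$ with $h\ge1$. Let $\mathcal D$ be the binary tree of dyadic intervals of $\{1,\dots,t\}$ of length at least $h$. Its leaves have length less than $2h$. Define

$$w(r)=\lceil4\sqrt r\rceil+h,$$

$$\mathcal X=\{X\in\mathbb R^{t\times t}:\operatorname{rank}X(:,v)\le w(|v|)\text{ for all }v\in\mathcal D\},\qquad\mathcal T=\{Y^TX:X,Y\in\mathcal X\}.$$

The set $\mathcal X$ is closed under left multiplication by any $t\times t$ matrix.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ with the following property. For each $h\ge1$ there is a planar network of meshes, with degree at most four and at most $C_0th$ vertices, whose transfer matrix takes every value in $\mathcal T$ as the mesh entries vary.*

*Proof.* Let $X\in\mathcal X$. For each $v\in\mathcal D$, choose $P_v\in\mathbb R^{t\times w(|v|)}$ with the same range as $X(:,v)$. There are matrices $G_v$ such that $X(:,v)=P_vG_v$ at a leaf, and $[P_{v'},P_{v''}]=P_vG_v$ at a node with children $v',v''$.

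Take a mesh for each $G_v$, and identify the outputs of the two children with the inputs of the parent. The transfer matrix $H_X$ from the leaves to the root satisfies $X=P_XH_X$, where $P_X$ is the matrix chosen at the root. Similarly $Y=P_YH_Y$, and a reversed tree of meshes with the transposed matrices realizes $H_Y^T$. Joining the two roots by a mesh for $P_Y^TP_X$ realizes $Y^TX$.

The underlying graph does not depend on $X$ or $Y$. It consists of rectangles glued along disjoint boundary arcs in the pattern of a tree, so it is planar. The identified vertices have degree four.

A mesh for an interval of length $r$ has $O(w(r)^2)=O(r+h^2)$ vertices. Summing $(t/r)\,O(r+h^2)$ over the powers of two with $h\le r\le t$ gives $O(th)$. □

### 4.3. Independent products of minors

For a $t\times t$ matrix $X$ and a permutation $\pi\in S_t$, put

$$X_\pi=\prod_{i=1}^tX(\pi(i),i),\qquad\Phi(X)=\sum_\pi X_\pi\,\pi\in\mathbb R[S_t].$$

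For a set $\mathcal S$ of matrices, let $U(\mathcal S)$ be the span of $\Phi(\mathcal S)$. The codimension of $U(\mathcal S)$ in the group algebra $\mathbb R[S_t]$ equals the dimension of the space of forms $\sum_\pi f_\pi X_\pi$ that vanish on $\mathcal S$.

For a single rank constraint, this dimension is known to count permutations with long monotone subsequences [14], and estimate (4.4) below is Hammersley's first moment bound [8]. The point of the next lemma is that nested constraints create no further multilinear relations.

**Lemma 4.3.** *The codimension of $U(\mathcal X)$ is at most $t!/16$.*

*Proof.* Let $E=\mathbb R^t$. For $v\in\mathcal D$, let $R_v\subseteq E^{\otimes v}$ be spanned by the tensors $\bigotimes_{i\in v}x_i$ whose factors span a space of dimension at most $w(|v|)$. Let $V_v\subseteq R_v$ be spanned by those that also satisfy the rank constraints of all descendants of $v$. At a leaf, $V_v=R_v$. At a node with children $v',v''$, we claim that

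$$V_v=R_v\cap(V_{v'}\otimes V_{v''}).\tag{4.3}$$

The inclusion $\subseteq$ is clear. For the converse, let $\mathcal I$ be the span of the operators $Q^{\otimes v}$, where $Q\in\mathbb R^{t\times t}$ has rank at most $w(|v|)$. It is closed under products. The ranges of these operators span $R_v$, so we can choose finitely many $Q_j$ for which this is already true.

The operator $\sum_j(Q_jQ_j^T)^{\otimes v}\in\mathcal I$ is positive semidefinite with range $R_v$. The orthogonal projector onto $R_v$ is a polynomial without constant term in this operator, so it belongs to $\mathcal I$. Multiplying all the $x_i$ by a matrix $Q$ as above keeps the constraints of the descendants and enforces the constraint of $v$. Thus every element of $\mathcal I$ maps $V_{v'}\otimes V_{v''}$ into $V_v$. The projector fixes the right side of (4.3), which proves the claim.

By induction on the tree, the span of the tensors $X(:,1)\otimes\dots\otimes X(:,t)$ with $X\in\mathcal X$ is

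$$\bigcap_{v\in\mathcal D}\big(R_v\otimes E^{\otimes v^c}\big).$$

Take annihilators and apply Theorem 2.2. Every form that is multilinear in the columns and vanishes on $\mathcal X$ is then a linear combination of products of two terms: a minor of order $w(|v|)+1$ with columns in some $v\in\mathcal D$, and a monomial containing one entry from each remaining column.

If the form is also multilinear in the rows, only the products that use each row once are needed. For $r=|v|$ and $j=w(r)+1$, there are none if $j>r$. Otherwise their number is

$$\binom rj\binom tj(t-j)!\le t!\,\frac{r^j}{(j!)^2}\le t!\left(\frac{e^2r}{j^2}\right)^j\le t!\,2^{-j}\le\frac{t!}{32t}.\tag{4.4}$$

Here we used $j^2\ge16r$ and $j\ge h+5$. Since $|\mathcal D|<2t$, the lemma follows. □

**Lemma 4.4.** *The codimension of $U(\mathcal T)$ is at most $t!/8$.*

*Proof.* Let $U=U(\mathcal X)$, and let $*$ be the linear involution of $\mathbb R[S_t]$ that sends $\pi$ to $\pi^{-1}$. For $X,Y\in\mathcal X$, the matrix $Y^T\operatorname{diag}(z)X$ belongs to $\mathcal T$ for every $z\in\mathbb R^t$. Hence all coefficients of the polynomial $z\mapsto\Phi(Y^T\operatorname{diag}(z)X)$ lie in $U(\mathcal T)$. The coefficient of $z_1\cdots z_t$ is

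$$\sum_{\pi,\omega\in S_t}Y_{\omega\pi^{-1}}X_\omega\,\pi=\Phi(Y)^*\Phi(X).$$

So $U(\mathcal T)$ contains every product of an element of $U^*$ and an element of $U$.

Since $\mathcal X$ is closed under row permutations, $U$ is a left ideal. By Maschke's theorem it is generated by an idempotent $u_0\in U$, and $uu_0=u$ for all $u\in U$. If $u\in U^*\cap U$, then $u=uu_0\in U(\mathcal T)$. By Lemma 4.3, $U^*\cap U$ has codimension at most $t!/8$. □

A *$k$-product* is a polynomial $\prod_{a=1}^k\det T(I_a,J_a)$ in the entries of a square matrix $T$. Here the sets $I_a$ partition the rows, the sets $J_a$ partition the columns, and $|I_a|=|J_a|$. Empty parts are allowed and contribute a factor 1. From now on we take

$$k=w(t)\le6\sqrt t.$$

Let $\mathcal T_b$ be the set of block diagonal matrices of order $N=bt$ with $b$ blocks from $\mathcal T$.

**Lemma 4.5.** *There are at least $(t/e)^N$ $k$-products that are linearly independent as functions on $\mathcal T_b$.*

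*Proof.* First let $b=1$. Let $\mathcal R=\{P^TQ:P,Q\in\mathbb R^{k\times t}\}$. The space $U(\mathcal R)$ is spanned by the coefficients of $\Phi(P^TQ)$, viewed as a polynomial in $P$ and $Q$. Its monomials have the form

$$\prod_{a=1}^k\ \prod_{i\in I_a}P(a,i)\prod_{j\in J_a}Q(a,j).$$

The coefficient of this monomial is the sum of the permutations $\pi$ with $\pi(J_a)=I_a$ for all $a$. Multiplying each coordinate $\pi$ by $\operatorname{sgn}\pi$ turns this sum, up to sign, into the coefficient vector of the corresponding $k$-product.

The $k$-products therefore span a space of dimension $\dim U(\mathcal R)$. Since $\mathcal X\subseteq\mathcal R$, this is at least $\frac{15}{16}t!$ by Lemma 4.3. By Lemma 4.4, restriction to $\mathcal T$ lowers the dimension by at most $t!/8$. So at least $t!/2\ge(t/e)^t$ of the $k$-products are independent on $\mathcal T$.

For general $b$, choose one of these functions for each block and multiply them. The resulting functions, at least $(t/e)^{bt}$ in number, are independent on $\mathcal T_b$. The product of the $a$-th minors of all the blocks is a single minor of the block diagonal matrix. Each of the functions is thus the restriction of a $k$-product of order $N$, with the same $k$. □

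### 4.4. Sparse products with a low rank correction

Since $k$ does not grow with the number of blocks, a correction of rank $p$ can account for at most $kp$ of the degree $N$ of a $k$-product. This lets us extend the count of [16] to such corrections.

**Lemma 4.6.** *Suppose that $kp\le N/2$, and that the integers $d\ge1$ and $s\ge1$ satisfy*

$$\lambda:=\left(e\Big(1+\frac{2s}{dN}\Big)\right)^d\le\frac t{5000}.\tag{4.5}$$

*Fix dimensions and nonzero patterns for $F_1,\dots,F_d$, with at most $s$ positions in total and with an $N\times N$ product. Then there is a polynomial $f$, not identically zero on $\mathcal T_b$, such that*

$$f(F_1\cdots F_d+Z)=0$$

*for all $F_i$ supported in these patterns and all $Z$ of rank at most $p$.*

*Proof.* Put $S=F_1\cdots F_d$. We bound the dimension of the span of the $k$-products of $S+Z$, viewed as functions of $(F_1,\dots,F_d,Z)$ with $\operatorname{rank}Z\le p$. Expand each minor as

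$$\det(S+Z)(I_a,J_a)=\sum\pm\det Z(I'_a,J'_a)\,\det S(I_a\setminus I'_a,\,J_a\setminus J'_a).$$

The sum is over subsets $I_a'\subseteq I_a$ and $J_a'\subseteq J_a$ of equal size. The terms with $|I'_a|>p$ vanish.

Every $k$-product is thus a linear combination of functions of the form $\prod_a\det Z(I'_a,J'_a)$ times a monomial of degree $d(N-j)$ in the entries of the $F_i$, where

$$j=\sum_a|I'_a|\le kp\le N/2.$$

For a given $j$, the disjoint sets $I'_1,\dots,I'_k$ can be chosen in at most $\binom Njk^j$ ways, and so can the sets $J'_a$. Since $N-j\ge N/2$, the number of monomials is at most

$$\binom{s+d(N-j)}{d(N-j)}\le\left(e\Big(1+\frac s{d(N-j)}\Big)\right)^{d(N-j)}\le\lambda^{N-j}.$$

As $\lambda\le k^2$, the dimension of the span is at most

$$\sum_{j\le N/2}\binom Nj^2k^{2j}\lambda^{N-j}\le\big(4k\sqrt\lambda\big)^N\le\left(\frac{24\,t}{\sqrt{5000}}\right)^N<\left(\frac te\right)^N.$$

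Some nontrivial linear combination $f$ of the $k$-products of Lemma 4.5 therefore vanishes at every such $S+Z$. Those products are independent on $\mathcal T_b$, so $f$ is not identically zero there. □

### 4.5. The lower bound

**Theorem 4.7.** *There is an absolute constant $\gamma>0$ with the following property. Let $K\ge1$, $0\le p\le K$, and $q\ge1$. There is an integer matrix $A$ of order $2K$, whose graph is planar of degree at most five, such that every $(K,p,q)$-approximation $B$ of $A$ satisfies*

$$nnz_d(B)\ge\gamma\,\frac{dK\rho^{2/d}}{\log^{1+2/d}(2\rho)}\qquad\text{for every }d\ge1.$$

*Proof.* Let $h\ge1$ be the largest integer such that $t=2^h$ satisfies

$$24\,C_0\,h\sqrt t\le\rho.$$

If there is none, then $\rho$ is bounded by an absolute constant. In that case we take $A_\mu$ with $W=I$ and an integer $\mu\ge2q$. Lemma 4.1 and (2.1) give $nnz_d(B)\ge dK$, which suffices.

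Otherwise $C_0th\le\rho^2\le K$. Put $b=\lfloor K/(C_0th)\rfloor\ge1$ and $N=bt$. Since $p\le K/\rho$,

$$\frac K{2C_0h}\le N\le K,\qquad kp\le\frac{6\sqrt t\,K}\rho\le\frac K{4C_0h}\le\frac N2.\tag{4.6}$$

Take $b$ disjoint copies of the network of Lemma 4.2, and add isolated vertices until there are $K$ vertices. Let $g$ be the vector of all the mesh entries. The $N\times N$ transfer matrix $T(g)$ is polynomial in $g$ and takes every value in $\mathcal T_b$.

Only finitely many pairs $(d,s)$ satisfy (4.5). In a factorization with at most $s$ nonzeros, we may delete unused indices and assume that all inner dimensions are at most $s$. There are thus finitely many patterns to consider, and Lemma 4.6 gives a polynomial $f$ for each of them.

Each $f(T(g))$ is a nonzero polynomial in $g$. Fix an integer vector $g$ at which none of them vanishes. By continuity, there is $\delta>0$ such that none of the polynomials $f$ vanishes within distance $\delta$ of $T(g)$ in the 2-norm. Let $W$ be the matrix of this network, and let $\kappa=\|W^{-1}\|_2$. We take $A=A_\mu$ for an integer $\mu>\max(2q\kappa,\,7q\kappa^2/\delta)$.

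Let $B$ be a $(K,p,q)$-approximation of $A$, and let $s=nnz_d(B)$. Restrict the conclusion of Lemma 4.1 to the output rows and the input columns. It shows that $T(g)$ is within distance $\delta$ of a matrix $S+Z$ with $nnz_d(S)\le s$ and $\operatorname{rank}Z\le p$. By the choice of $\delta$, the pair $(d,s)$ violates (4.5).

Lemma 4.1 and (2.1) also give $s\ge dK\ge dN$. Therefore

$$\frac{3es}{dN}\ge e\Big(1+\frac{2s}{dN}\Big)>\Big(\frac t{5000}\Big)^{1/d},\qquad\text{and so}\qquad s\ge\frac{dN\,t^{1/d}}{15000\,e}.$$

We have $h\le2\log\rho$, so $N=\Omega(K/\log2\rho)$ by (4.6). The maximality of $h$ gives $\rho<24C_0(h+1)\sqrt{2t}$, so $\sqrt t=\Omega(\rho/\log2\rho)$. Substituting these two estimates proves the theorem. □

The theorem also covers guarantees in the Frobenius norm. If $A_K$ is a best rank-$K$ approximation of a matrix $A$ of order $2K$, then $\|A-B\|_F\le q\|A-A_K\|_F$ implies the error bound in (1.2) with $q\sqrt K$ in place of $q$.

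## 5. A sharp bound for two factors

When $d=2$, every nonzero of a factor can be charged to one row or one column of $B$. Repeating inputs and outputs then multiplies the cost of a factorization, and a counting argument can replace the tree of meshes.

**Theorem 5.1.** *Let $K\ge1$, $0\le p\le K$, and $q\ge1$. There is a matrix $A$ of order $2K$, with a planar graph of degree at most five and integer entries of magnitude $O(q^2K^{11})$, such that every $(K,p,q)$-approximation $B$ of $A$ satisfies $nnz_2(B)\ge K\rho/16000$.*

*Proof.* Let $\mu=\lceil15qK^5\rceil$ and $\ell=\lfloor\rho/40\rfloor$. If $\ell=0$, take $A_\mu$ with $W=I$ and use Lemma 4.1 and (2.1). Otherwise $K\ge1600$. Put

$$b=\lfloor K/(5\ell^2)\rfloor,\qquad N=b\ell,\qquad\nu=b\ell^2,\qquad s=\lfloor\nu/20\rfloor.$$

Then $K/10\le\nu\le K/5$, $s\ge\nu/40$, and $N\ge K/(10\ell)\ge4p$.

Consider the $K^\nu$ block diagonal matrices $G$ with $b$ blocks of order $\ell$ whose entries lie in $\{1,\dots,K\}$. Call $G$ *easy* if $\sigma_{p+1}(G-S)<1/(2K)$ for some $S$ with $nnz_2(S)\le s$. We show that not every $G$ is easy.

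Suppose that $G$ is easy. Since $p+1\le K$, Theorem 2.1 gives a nonsingular block $(G-S)(I,J)$, of order at most $p$, whose Schur complement has all entries of magnitude less than $1/2$. We record three pieces of data.

1. A set of $s$ positions that contains the nonzeros of the two factors of $S$. Taking the inner dimension to be $s$, there are at most $(2Ns)^s\le K^{2s}$ choices.
2. The sets $I$ and $J$. There are at most $4^N\le4^\nu$ choices.
3. The entries of $G$ in the rows $I$ and in the columns $J$. There are at most $K^{2p\ell}\le K^{\nu/2}$ choices.

For each remaining block position $(i,j)$ and each $z\in\{1,\dots,K\}$, form the minor of $G-S$ with rows $(I,i)$ and columns $(J,j)$, with $G(i,j)$ replaced by $z+\frac12$. Multiply it by $\det(G-S)(I,J)$. The result is a polynomial of degree at most $4p+2$ in the $s$ factor entries, and it is determined by the recorded data.

By the Schur complement formula, the value of this polynomial at the factors of $S$ is positive if $z\ge G(i,j)$ and negative otherwise. The recorded data and these signs thus determine $G$. There are at most $\nu K$ polynomials, so by Theorem 2.3 the number of sign vectors is at most

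$$\big(4e(4p+2)\nu K/s\big)^s\le K^{3s}.$$

The number of easy matrices is therefore at most

$$4^\nu K^{5s+\nu/2}\le(4K^{3/4})^\nu<K^\nu.$$

Fix a matrix $G$ that is not easy, and build a mesh for each of its blocks. Extend each input backward, and each output forward, to a path of $\ell$ vertices with unit weights. Each block now uses $5\ell^2$ vertices. Add isolated vertices until there are $K$, and take $A=A_\mu$. By (4.2), every entry of $W^{-1}$ is $0$, $1$, or an entry of $G$. Hence $\kappa\le K^2$ and $7q\kappa^2/\mu<1/(2K)$.

Let $B$ be a $(K,p,q)$-approximation, and write $B_{22}=F_1F_2$ with at most $nnz_2(B)$ nonzeros. On each output path choose the vertex with the sparsest row in $F_1$. On each input path choose the vertex with the sparsest column in $F_2$. These choices select a submatrix $S$ of $B_{22}$ with $nnz_2(S)\le nnz_2(B)/\ell$.

The same choices select the submatrix $G$ of $W^{-1}$. By Lemma 4.1, $\sigma_{p+1}(G-S)<1/(2K)$. Since $G$ is not easy,

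$$nnz_2(B)\ge\ell(s+1)\ge\frac{\ell K}{200}\ge\frac{K\rho}{16000}.\qquad\square$$

This example also shows how much the factors (1.1) can be improved. Take $p=0$ and $K\ge1600$, and let $q$ be the factor $q(2K,2K,K)$ of [7, Theorem 3.1]. That theorem gives

$$\sigma_K(\bar A_{11})\ge\sigma_K(A)/q\ge\mu^2/(q\kappa)>\mu.$$

The last $K$ rows and columns of $A$ have norm $\mu$, so LU_CRTP must select the block $\mu^2W$. Up to permutations, $\bar A_{21}\bar A_{11}^{-1}$ is then $W^{-1}/\mu$, which has at least $\ell^4=\Omega(K^2)$ nonzeros. Theorem 3.1 rewrites the same approximation as two factors with $O(K^{3/2})$ nonzeros, and Theorem 5.1 shows that this order cannot be lowered.

## 6. Conclusions and future work

For matrices with planar graphs of bounded degree, an approximation of rank at most $K+p$ stored as $d$ explicit factors needs $dK\min(\sqrt K,K/p)^{2/d}$ nonzeros in the worst case. This is tight up to logarithmic factors in general, and up to a constant when $d=2$. The upper bound has an error factor polynomial in the dimensions, and the lower bound holds for every prescribed error factor. In particular, when $p=0$ the approximation computed by LU_CRTP, once refactored, attains the optimal worst case exponent for every fixed number of factors.

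We have not determined whether the logarithmic gap can be closed for $d\ge3$, or whether Theorem 4.7 holds with entries of polynomial size. For matrices of bounded degree without small separators, the worst case size of two factors at rank $K$ remains between $K^{3/2}$ and $K^2$.
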